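# Top-k Precision versus Class Imbalance and the Role of d+1 Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

When positives are rare, practitioners often ask only that the first $k$ items they retrieve be correct. Juba and Le showed that precision and recall of $1-\epsilon$ together cost on the order of $d/(\mu\epsilon)$ labeled examples, for VC-dimension $d$ and base positive rate $\mu$, and asked what top-$k$ metrics cost. We answer this question for noiseless labels, in the worst case over classes of VC-dimension $d$. Suppose that a learner sees an unlabeled corpus and $s$ uniformly random positive items, and that the corpus holds at least $kP_0$ positives, where $P_0$ depends only on $d$ and a tolerance. Up to that tolerance, the best expected precision of $k$ new items is $0$ for $s<d$, a hypergraph Turán density for $s=d$, and $1$ for $s=d+1$. Thus $d+1$ positive examples and no negative ones give any desired precision, however severe the imbalance. The best recall of a list proportional in length to the number of positives is $1-d/(s+1)$, for $s\ge d$. For ordinary labeled samples, we obtain the exact minimax learning curve of top-$k$ precision in the limit of rare positives. The constant $P_0$ is doubly exponential in $d$ in general, and we show that it must be. For large $d$ and small $\epsilon$ and $\mu$, the sample complexity falls from $\Theta(d/(\mu\epsilon))$ to $\Theta((d+\log\frac1\epsilon)/\mu)$ and then to $\Theta(\log\frac1\epsilon/\mu)$ as the unlabeled pool grows.

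## 1 Introduction

Learning theory usually prices a guarantee by its tolerance: halving the error roughly doubles the data. Juba and Le (2019) showed that class imbalance enters this price too. Suppose that the target belongs to a class of VC-dimension $d$ and that a fraction $\mu$ of the examples are positive. Then precision and recall of $1-\epsilon$ amount, up to constants, to an error rate of $\mu\epsilon$, and take on the order of $d/(\mu\epsilon)$ labeled examples in the worst case. Juba and Le concluded that imbalance can only be remedied by more data. They closed by asking for the sample complexity of the top-$k$ metrics, to which information retrieval turns when high precision and recall are out of reach.

That question is a natural test of their conclusion, since a top-$k$ user has the candidates in hand and needs only a few of them to be right. It also bears on the practice of sizing a training set by counting its positive examples (Raeder, Forman, and Chawla, 2012). Is there a number of positive examples that suffices, whatever the imbalance and whatever the precision sought?

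Our main result is that there is, and that the number is $d+1$. We assume that the positive items of a finite corpus form a member of a known class of VC-dimension $d$. The learner sees the corpus and $s\le d+1$ uniformly random positive items, and must return $k$ other items. As the number of positives grows relative to $k$, the best expected precision that can be guaranteed for all such classes and corpora tends to

$$\varphi_d(s)=\begin{cases}0 & s<d,\\ t_d & s=d,\\ 1 & s>d.\end{cases}$$

Here $t_d$ is the least asymptotic density of a family of $d$-sets such that every $(d+1)$-set contains one of them, the quantity in Turán's (1941) problem. It is at most $1/2$ for $d\ge2$. The size of the corpus, and hence the imbalance, appears nowhere in the upper bound. We obtain an equally exact answer for recall. If the list may be a large constant times longer than the number of positives, then the best expected recall is $\max\{0,1-d/(s+1)\}$.

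These results carry over to a learner with $n$ ordinary labeled examples and an unlabeled pool. When the pool holds many positives and $\mu\to0$, the minimax top-$k$ precision is $\mathbb E\,\varphi_d(Z)$, where $Z$ is the number of labeled positives. The requirement of many positives is substantial. For large $d$ and small $\epsilon$ and $\mu$, we show that the $d/(\mu\epsilon)$ bound persists for top-$k$ precision until the pool holds $(1/\epsilon)^{\Omega(2^d)}$ positives. At the other extreme, a single positive example suffices once the pool holds $k(1/(\mu\epsilon))^{O(2^d)}$ of them.

To our knowledge, all earlier guarantees for general VC classes use a number of examples that grows as the tolerance shrinks. This is so for the generalization bounds for the top of a ranking of Clémençon and Vayatis (2007) and Kar, Narasimhan, and Jain (2015). In learning from positive and unlabeled data, Liu et al. (2002) showed that $\tilde O(d/\epsilon)$ positives suffice for error $\epsilon$. Mansouri and Ben-David (2025) showed that $\Omega(d/\epsilon)$ are needed regardless of the unlabeled data. Kalavasis, Li, and Zampetakis (2026) use $\tilde O(d/\epsilon)$ uniform positive examples to learn to sample from the target.

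For special classes, perfect precision is available by intersecting the consistent concepts (Natarajan, 1987; see also Ben-David et al., 2026). The same device underlies guarantees for generating new members of a language (Kleinberg and Mullainathan, 2024; Li, Raman, and Tewari, 2025). But already for the complements of single points, which have VC-dimension one, the intersection contains only the examples themselves. Finally, our recall bound has the form of the one-inclusion bound of Haussler, Littlestone, and Warmuth (1994), which uses both labels and which Li, Long, and Srinivasan (2001) showed to be asymptotically tight.

Our proof has two steps. First, among $d+1$ random positives, one can almost always be anticipated from the others, since otherwise they would be shattered. Second, an anticipated positive has neighbors that are almost all positive. The first step is a probabilistic relative of arguments of Füredi (1983) and Frankl and Pach (1984) on uniform set systems. It uses the posterior of Bayesian concept learning (Tenenbaum, 1999; Ghahramani and Heller, 2005). The second adapts the partitions of Chazelle and Welzl (1989) and Lovász and Szegedy (2010). Applied alone, those partitions need a number of positives that grows with the imbalance, and the first step removes this dependence. Our exact lower bounds are built from the secret sharing schemes of Shamir (1979) and Ito, Saito, and Nishizeki (1987).

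Section 2 sets out the two models. Section 3 proves the exact bounds for a fixed corpus, and Section 4 derives the sample complexity for labeled samples. Section 5 draws conclusions, and Section 6 lists open problems.

## 2 The Importance of the Top of the Ranking

In virtual screening, the application studied by Juba and Le, a laboratory holds a large library of compounds and can afford to test only $k$ of them. It matters a great deal whether those $k$ are active, and much less what a classifier would have said about the rest. We consider two ways in which the training data may arise.

### 2.1 Retrieval from a Few Known Positives

A *corpus* is a finite set $Y$ of items, and a class $\mathcal C$ is a family of subsets of $Y$, called concepts. The learner knows $Y$ and $\mathcal C$. It receives $s$ *seeds*, drawn independently and uniformly from an unknown target $c\in\mathcal C$. It may be randomized.

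For *precision at $k$*, the learner returns $k$ items other than the seeds, and scores the fraction of them that lie in $c$. For *recall at depth $L$*, it returns an ordering of $Y$, and scores the fraction of $c$ that appears among the first $L|c|$ items. Note that recall $r$ at depth $L$ entails precision at least $r/L$ there, however small the base rate $|c|/|Y|$ is.

**Definition 1 (VC-dimension and its dual)** *The VC-dimension of $\mathcal C$ is the largest size of a shattered set, that is, a set $W$ whose every subset has the form $W\cap c$ with $c\in\mathcal C$. The dual VC-dimension is the VC-dimension of the sets $\{c\in\mathcal C:y\in c\}$, for $y\in Y$.*

Throughout, $d\ge1$ bounds the VC-dimension and $d^*\ge1$ bounds the dual VC-dimension. We may always take $d^*=2^{d+1}-1$ (Assouad, 1983), and for halfspaces we may take $d^*=d$.

### 2.2 Retrieval from a Labeled Sample

Here there is an unknown distribution $D$ on an arbitrary domain, and a target $c\in\mathcal C$ with base positive rate $\mu=D(c)$. The learner receives $n$ labeled examples and a *pool* of $N$ unlabeled examples, all drawn independently from $D$. It returns $k$ members of the pool, and its precision at $k$ is the fraction of them that are positive. Repeated draws of a point count as different members. We make the usual measurability assumptions.

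## 3 Top-k Precision Is Decided at d+1 Positive Examples

We work in the model of Section 2.1. A learner has finitely many deterministic strategies, so the minimax theorem applies. To guarantee an expected score for every target in some collection, it suffices to achieve that score on average under each prior on the collection, by a learner that knows the prior.

So, fix a prior $\pi$ on nonempty concepts. Draw $c$ from $\pi$, and draw $x_1,x_2,\ldots$ independently and uniformly from $c$. For a finite set of indices $T$, let $\pi_{x_T}$ be the posterior given only the seeds $x_T=(x_i)_{i\in T}$. The distribution of a further seed, given these, is

$$\nu_{x_T}(y)=\sum_{c'}\pi_{x_T}(c')\frac{\mathbf 1[y\in c']}{|c'|}.$$

Neither distribution depends on the order of the seeds.

### 3.1 Some Seed Is Anticipated by the Others

**Definition 2 (Anticipated pairs)** *Fix $L\ge1$. For $j\notin T$, the pair $(T,j)$ is anticipated if $\nu_{x_T}(x_j)\ge 1/(L|c|)$.*

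The learner does not know $|c|$. But the threshold is the same for all pairs, so if any pair is anticipated, then the pair with the largest value of $\nu_{x_T}(x_j)$ is.

Call $T\subseteq[d+1]$ a *trace* if some concept contains $x_i$ for all $i\in T$ and omits $x_j$ for all $j\in[d+1]\setminus T$. Not every $T$ can be a trace, since the seeds would then be $d+1$ distinct, shattered items.

**Lemma 3** *Let $\gamma=2^{d+1}(d+1)/L$. With probability at least $1-\gamma$, every $T\subseteq[d+1]$ that has no anticipated pair $(T,j)$ with $j\in[d+1]\setminus T$ is a trace. In particular, with probability at least $1-\gamma$, some pair within $[d+1]$ is anticipated.*

**Proof:** Given $x_T$, the target is distributed as $\pi_{x_T}$. A real random variable $V$ with distribution function $F$ satisfies $\Pr[F(V)\le\alpha]\le\alpha$. Applying this to $V=|c|$, we find that

$$\pi_{x_T}\{c':|c'|\le|c|\}>\frac{d+1}{L}\tag{1}$$

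except with probability $(d+1)/L$. Hence (1) holds for all $T\subseteq[d+1]$ except with probability $\gamma$. If $(T,j)$ is not anticipated, then

$$\pi_{x_T}\{c':|c'|\le|c|,\ x_j\in c'\}\le|c|\,\nu_{x_T}(x_j)<\frac1L.$$

If this is so for every $j\in[d+1]\setminus T$, then by (1) some $c'$ in the support of $\pi_{x_T}$ omits all of these $x_j$. Every concept in that support contains $x_T$, so $T$ is a trace. ■

### 3.2 An Anticipated Seed Has Positive Neighbors

We use the following packing bound.

**Theorem 4 (Haussler (1995))** *Let $0<\delta\le1$. In a set system of VC-dimension at most $v$, under any probability measure, a family of sets whose pairwise symmetric differences have measure at least $\delta$ has at most $e(v+1)(2e/\delta)^v$ members.*

We apply it to the dual system. Say that a concept *separates* two items if it contains exactly one of them. Given a probability measure on concepts and $0<\eta<1$, take a maximal set of items that are pairwise separated with probability at least $\eta/2$, and assign each item to the nearest of them. This partitions the items into at most

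$$M=(60/\eta)^{d^*}\ \ge\ e(d^*+1)(4e/\eta)^{d^*}$$

cells, such that any two items in one cell are separated with probability at most $\eta$.

**Lemma 5** *Suppose that every concept in the support of $\pi$ has at least $P$ items, and let $k'\le|Y|$. For every value $\sigma$ of $x_T$, there is a map $A_\sigma$ from items to sets of $k'$ items such that, for $j\notin T$,*

$$\mathbb E\Big[\mathbf 1[(T,j)\text{ is anticipated}]\cdot|A_\sigma(x_j)\setminus c|\ \Big|\ x_T=\sigma\Big]\le k'\Big(4\eta L+\frac{2Mk'}{P}\Big).$$

**Proof:** All probabilities are conditioned on $x_T=\sigma$. The *level* of an item $y$ with $\nu_\sigma(y)>0$ is the least integer $\ell\ge0$ such that $\nu_\sigma(y)\ge1/(2^\ell LP)$. There are at most $2^\ell LP$ items of level $\ell$. Call a concept $c'$ *$\ell$-large* if $2^\ell<2|c'|/P$.

If $(T,j)$ is anticipated and $x_j$ has level $\ell$, then $c$ is $\ell$-large. For $\ell=0$ this holds because $|c|\ge P$. For $\ell\ge1$ it follows from $1/(L|c|)\le\nu_\sigma(x_j)<1/(2^{\ell-1}LP)$.

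Give each $\ell$-large concept $c'$ the weight $\pi_\sigma(c')/|c'|$, and let $w_\ell$ be the total weight. Partition the items of level $\ell$ into at most $M$ cells, so that the concepts separating any two items of a cell have weight at most $\eta w_\ell$. (If $w_\ell=0$, use one cell.) When the cell of $y$ has at least $k'$ items, let $A_\sigma(y)$ be any $k'$ of them. Otherwise choose $A_\sigma(y)$ arbitrarily.

Each level has at most $Mk'$ items in cells of size less than $k'$, and $c$ is $\ell$-large for at most $2|c|/P$ values of $\ell$. Since $x_j$ is uniform on $c$, the probability that the pair is anticipated and $x_j$ lies in such a cell is at most $2Mk'/P$. This accounts for the second term.

For an item $y$ of level $\ell$ in any other cell, and for $y'\in A_\sigma(y)$,

$$\Pr[x_j=y,\ c\text{ is }\ell\text{-large},\ y'\notin c]=\sum_{c'\ \ell\text{-large}}\frac{\pi_\sigma(c')}{|c'|}\mathbf 1[y\in c',\,y'\notin c']\le\eta w_\ell .$$

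Summing over $y'$, $y$ and $\ell$, these items contribute at most

$$k'\eta\sum_\ell2^\ell LP\,w_\ell=k'\eta L\sum_{c'}\pi_\sigma(c')\frac{P}{|c'|}\sum_{\ell:\,2^\ell<2|c'|/P}2^\ell\le4k'\eta L.\qquad ■$$

### 3.3 Exact Bounds for Precision

**Definition 6 (Turán density)** *A Turán system on $[m]$ is a family of $d$-subsets such that every $(d+1)$-subset of $[m]$ contains one of them. Let $\tau(m,d)$ be the least size of such a system, and let $t_d=\lim_{m\to\infty}\tau(m,d)/\binom md$.*

The ratio is nondecreasing in $m$ (Katona, Nemetz, and Simonovits, 1964), so it never exceeds $t_d$. For $d\ge2$, the $d$-sets whose two smallest elements have the same parity form a Turán system, so $t_d\le1/2$. It is known that $t_1=1$, $t_2=1/2$ and $0.438\le t_3\le4/9$ (Turán, 1941; Razborov, 2010), and that $1/d\le t_d\le6.239/(d+1)$ (de Caen, 1983; Pikhurko, 2025).

**Theorem 7 (Upper bound for top-$k$ precision)** *For every $d\ge1$ and $0<\epsilon<1$ there is a $P_0$ with the following property. For every $k$, every $s\le d+1$, every corpus, and every class of VC-dimension at most $d$, some learner with $s$ seeds has expected precision at $k$ at least $\varphi_d(s)-\epsilon$ for every target with at least $kP_0$ items. For $s=d+1$, it suffices to take*

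$$P_0=\big(66\cdot2^d(d+2)^3/\epsilon\big)^{2d^*+1}.$$

**Proof:** There is nothing to prove for $s<d$. Fix a prior on the concepts with at least $P=kP_0$ items. Put $k'=k+d+1$ and $a=2^d(d+2)^3$.

The *neighbor rule* finds the pair $(T,j)$ within $[s]$ that maximizes $\nu_{x_T}(x_j)$, and returns $k$ members of $A_{x_T}(x_j)$ that are not seeds. If some pair is anticipated, then the chosen pair is. There are at most $2^d(d+1)$ pairs, and $k'\le(d+2)k$. So by Lemma 5, the outcomes in which some pair is anticipated contribute at most

$$\beta=a\big(4\eta L+2Mk/P\big)$$

to the expected fraction of returned items that lie outside $c$.

*The case $s=d+1$.* By Lemma 3, the neighbor rule has expected precision at least $1-\gamma-\beta$. Take $L=6a/\epsilon$ and $\eta=\epsilon^2/(72a^2)$. Then $\gamma\le\epsilon/3$, $4a\eta L=\epsilon/3$, and $M\le(66a/\epsilon)^{2d^*}$. The stated $P_0$ therefore gives $2aMk/P\le\epsilon/3$.

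*The case $s=d$.* Let $\mathrm{cl}(x_T)$ be the intersection of the concepts in the support of $\pi_{x_T}$. It is contained in $c$. If $|\mathrm{cl}(x_{[d]})|\ge k+d$, the learner returns $k$ items of this set that are not seeds, and has precision $1$. Otherwise it uses the neighbor rule. Call a set $J$ of $d$ indices *bad* if $|\mathrm{cl}(x_J)|<k+d$ and no pair within $J$ is anticipated. The expected precision is at least $\Pr[[d]\text{ is not bad}]-\beta$.

We claim that the probability that all $d$-subsets of $[d+1]$ are bad is at most

$$\gamma'=\gamma+(d+1)(k+d)/P.$$

For $J=[d+1]\setminus\{j\}$, the probability that $|\mathrm{cl}(x_J)|<k+d$ and $x_j\in\mathrm{cl}(x_J)$ is at most $(k+d)/P$. Exclude these $d+1$ events and the exceptional event of Lemma 3, and suppose that all $d$-subsets are bad. Then:

1. If $|T|<d$, every pair $(T,j)$ lies within a bad set and so is not anticipated. By Lemma 3, $T$ is a trace.
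2. If $T=[d+1]\setminus\{j\}$, then $x_j\notin\mathrm{cl}(x_T)$, so $T$ is a trace.
3. The set $T=[d+1]$ is a trace, as $c$ itself shows.

This contradicts the bound on the VC-dimension, and proves the claim.

Now consider $m$ seeds. By the claim and a union bound, except with probability $\binom m{d+1}\gamma'$, the $d$-subsets of $[m]$ that are not bad form a Turán system. All $d$-subsets are equally likely to be bad, so

$$\Pr[[d]\text{ is not bad}]\ge\frac{\tau(m,d)}{\binom md}-\binom m{d+1}\gamma'.$$

Choose $m$ so that the first term is at least $t_d-\epsilon/3$. Then choose $L$, $\eta$ and $P_0$, in this order, so that $\binom m{d+1}\gamma'\le\epsilon/3$ and $\beta\le\epsilon/3$. With $d^*=2^{d+1}-1$, these choices depend only on $d$ and $\epsilon$. ■

Replacing $\epsilon$ by $\epsilon\delta$ and using Markov's inequality, the same $d+1$ seeds give precision $1-\epsilon$ with probability $1-\delta$. Only $P_0$ changes.

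Conversely, every Turán system can be turned into a class on which $d$ seeds are useless unless they land on a member of the system.

**Theorem 8 (Lower bound for top-$k$ precision)** *For all integers $P\ge d+1$ and $q\ge2$, there are a corpus and a class of VC-dimension at most $d$, all of whose concepts have $P$ items, with the following property. For every $s\le d$ and every $k$, every learner with $s$ seeds has expected precision at $k$ at most $\varphi_d(s)+1/q$ for some target.*

**Proof:** Let $H$ be a smallest Turán system on $[P]$. Let $\mathcal K$ consist of the subsets of $[P]$ of size at most $d$ that are not in $H$. For $z\in[q]^{\mathcal K}$, define

$$c_z=\Big\{\big(i,\,(z_F)_{F\in\mathcal K,\ i\notin F}\big):i\in[P]\Big\}.$$

We call $i$ the *position* of the item. Thus the item at position $i$ displays $z_F$ exactly when $i\notin F$. The corpus is the union of the sets $c_z$.

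Suppose that $d+1$ items are shattered. They lie in a common concept, so their positions are distinct and contain some $J\in H$. No $F\in\mathcal K$ contains $J$, so the $d$ items with positions in $J$ together display all of $z$. Only one concept contains these $d$ items, whereas shattering requires two. So the VC-dimension is at most $d$.

Draw $z$ uniformly. The positions of the seeds are uniform and independent of $z$. Let $J$ be the set of these positions. If $s<d$, then $J\in\mathcal K$. If $s=d$, then $\Pr[J\notin\mathcal K]\le|H|/\binom Pd\le t_d$.

Condition on $J\in\mathcal K$. The seeds, and hence the returned items, are then independent of $z_J$, even given the other coordinates of $z$. A returned item with position in $J$ is not a seed, so it is not in $c_z$. A returned item with any other position is in $c_z$ for at most one of the $q$ values of $z_J$. So the precision, averaged over $z$, is at most $\varphi_d(s)+1/q$. ■

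### 3.4 Exact Bounds for Recall

Lemma 3 also determines the recall. For this we need no lower bound on the size of the target.

**Theorem 9 (Recall)** *Let $r_d(s)=\max\{0,1-d/(s+1)\}$.*

*(a) For all $d$, $s$ and $\epsilon>0$ there is a depth $L'$ such that, for every corpus and every class of VC-dimension at most $d$, some learner with $s$ seeds has expected recall at depth $L'$ at least $r_d(s)-\epsilon$ for every nonempty target.*

*(b) For all $d$, $s$, $L'$, $\epsilon>0$ and $P\ge2(s+1)^2/\epsilon$, there are a corpus and a class of VC-dimension at most $d$, with concepts of size $P$, on which every learner with $s$ seeds has expected recall at depth $L'$ at most $r_d(s)+\epsilon$ for some target.*

**Proof:** The expected recall is the probability that a further seed $x_{s+1}$ is among the first $L'|c|$ items.

(a) We may assume $s\ge d$. Fix a prior, and order the items by decreasing $\max_{T\subseteq[s]}\nu_{x_T}(y)$. At most $2^sL|c|$ items have a value of at least $1/(L|c|)$. So with $L'=2^sL$, the item $x_{s+1}$ is retrieved whenever some pair $(T,s+1)$ is anticipated.

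Call $j\in[s+1]$ *isolated* if no pair $(T,j)$ within $[s+1]$ is anticipated. Apply Lemma 3 to each $(d+1)$-subset of $[s+1]$. Except with probability $\binom{s+1}{d+1}\gamma$, at most $d$ indices are isolated. By symmetry, $s+1$ is isolated with probability at most $d/(s+1)+\binom{s+1}{d+1}\gamma$. It remains to take $L$ to be a large enough integer.

(b) Let $q>\max\{P,2L'P/\epsilon\}$ be prime. A concept is specified by polynomials $p_1,\ldots,p_P$ of degree less than $d$ over $\mathbb F_q$. Its item at position $i\in[P]$ is $(i,p_1(i),\ldots,p_i(i))$. Given $d+1$ items of a concept, let $i$ be the least of their positions. The other $d$ items determine $p_1,\ldots,p_i$, and hence the item at position $i$. So the VC-dimension is at most $d$.

Draw the polynomials uniformly, and condition on the positions of $x_1,\ldots,x_{s+1}$. Suppose that these positions are distinct, and that fewer than $d$ of them exceed the position $i$ of $x_{s+1}$. Then the first $s$ seeds display $p_i$ at fewer than $d$ points, all different from $i$, so $p_i(i)$ is uniform given those seeds. Hence $x_{s+1}$ is among the first $L'P$ items with probability at most $L'P/q\le\epsilon/2$.

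The positions fail to be distinct with probability at most $(s+1)^2/P\le\epsilon/2$. When they are distinct, the number of them that exceed $i$ is uniform on $\{0,\ldots,s\}$, and so is at least $d$ with probability $r_d(s)$. ■

**Recap** With noiseless labels, uniformly drawn seeds, and enough positives in the corpus:

1. The number of positive examples needed for top-$k$ precision near $1$ is exactly $d+1$ in the worst case, for $d\ge2$. It does not depend on the imbalance, the tolerance, or the confidence.
2. Further positive examples buy recall, and the fraction of positives missed is $d/(s+1)$ in the worst case.

## 4 The Role of Large Data Sets

We now turn to the model of Section 2.2, in which the positive examples must be found in a random labeled sample.

### 4.1 The Exact Learning Curve

Let $Z\sim\mathrm{Binomial}(n,\mu)$ be the number of labeled positives, and put

$$\Phi_d(n,\mu)=\Pr[Z>d]+t_d\Pr[Z=d].$$

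**Theorem 10 (Learning curve for top-$k$ precision)**

*(a) For all $d$ and $0<\epsilon<1$ there is a $P_1$ such that, for every $k$ and every class of VC-dimension at most $d$, some learner has expected precision at $k$ at least $\Phi_d(n,\mu)-\epsilon$ whenever $\mu N\ge kP_1$. It does not need to know $D$ or $\mu$. For the weaker bound $\Pr[Z>d]-\epsilon$, we may take $P_1=(2^d/\epsilon)^{O(2^d)}$.*

*(b) For all $d$, $\epsilon>0$ and $\Lambda>0$, there are a class of VC-dimension at most $d$ and a $\mu_0>0$ with the following property. Whenever $\mu\le\mu_0$ and $n,N\le\Lambda/\mu$, every learner has expected precision at $k$ at most $\Phi_d(n,\mu)+\epsilon$ for some distribution and target with base rate $\mu$.*

**Proof:** (a) Let $P_0$ be the constant of Theorem 7 for $\epsilon/3$, increased if necessary to $3(d+1)^2/\epsilon$, and let $P_1=2P_0$. The learner takes the first $s=\min\{Z,d+1\}$ labeled positives as seeds. It shuffles them into the pool to form a corpus, and runs the learner of Theorem 7 for the class induced on this corpus. Passing to the induced class increases neither dimension. The returned items are not seeds, so they belong to the pool.

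By the Chernoff bound, the pool holds at least $\mu N/2\ge kP_0$ positives except with probability $e^{-\mu N/8}\le\epsilon/3$. Given all the labels, the positive examples are independent and identically distributed. So given $Z$ and the shuffled corpus, the seeds are a uniform sample of its positives, drawn without replacement. This differs from sampling with replacement by at most $s^2/(kP_0)\le\epsilon/3$ in total variation. Hence the expected precision is at least $\mathbb E\,\varphi_d(Z)-\epsilon=\Phi_d(n,\mu)-\epsilon$. For the weaker bound, use only the case $s=d+1$ of Theorem 7.

(b) Take the class of Theorem 8 with $P\ge2\Lambda^2/\epsilon$ and $q\ge2|\mathcal K|/\epsilon$, and let $\mu_0=P/|Y|$. Let $D$ give mass $\mu/P$ to each item of $Y$, and the remaining mass to an extra point that lies in no concept. Every target then has base rate $\mu$. Draw $z$ uniformly, and let $J$ be the set of positions of the labeled positives. As before, $\Pr[J\notin\mathcal K]\le\Phi_d(n,\mu)$.

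For each $F\in\mathcal K$, consider the labeling that marks an example positive when it lies in $c_z$ and has its position in $F$. Let $y_F$ be a uniformly chosen one of the $k$ items that the learner returns under this labeling. Neither the examples nor this labeling depend on $z_F$. So the probability that $y_F$ lies in $c_z$ and has its position outside $F$ is at most $1/q$.

When $J=F$, this labeling is the true one. If in addition $y_F$ lies in $c_z$ and has its position in $F$, then the pool contains a copy of a labeled positive. The probability that it contains such a copy is at most $nNP(\mu/P)^2\le\Lambda^2/P$. Summing over $F$, the expected precision is at most $\Phi_d(n,\mu)+|\mathcal K|/q+\Lambda^2/P$. ■

Together, the two parts identify the limit. Let $\mu\to0$ with $n\mu\to\lambda$ and $\mu N$ fixed, and then let $\mu N\to\infty$. The minimax precision at $k$ tends to

$$1-\sum_{i=0}^{d}\frac{e^{-\lambda}\lambda^i}{i!}+t_d\,\frac{e^{-\lambda}\lambda^d}{d!}.$$

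### 4.2 How Large Must the Pool Be?

Fix $d$, $\epsilon$, $\mu$, $N$ and $k$. Let $n^*$ be the least $n$ such that every class of VC-dimension at most $d$ has a learner with expected precision at $k$ at least $1-\epsilon$ whenever the base rate lies in $[\mu,2\mu]$.

**Theorem 11 (Three regimes)** *There is an absolute constant $C$ such that the following hold for $d\ge40$ and $\epsilon,\mu\le2^{-18}$, with absolute implied constants.*

*(a) If $\max\{2k,32\ln\frac2\epsilon\}\le\mu N\le(1/\epsilon)^{2^{d-4}}$, then $n^*=\Theta\big(\frac{d}{\mu\epsilon}\big)$.*

*(b) If $k(2^d/\epsilon)^{C2^d}\le\mu N\le(1/\mu)^{2^{d-4}}$, then $n^*=\Theta\big(\frac{d+\ln(1/\epsilon)}{\mu}\big)$.*

*(c) If $\mu N\ge k(1/(\mu\epsilon))^{C2^d}$, then $n^*=\Theta\big(\frac{\ln(1/\epsilon)}{\mu}\big)$.*

The lower bounds in (a) and (b) come from a single random construction.

**Lemma 12** *Let $d\ge40$ and $m\ge2^{16}$ be integers, and let $B=m^{2^{d-2}}$. Let $D$ give mass $\rho/B$ to each point of $[B]$ and mass $1-\rho$ to an extra point. Suppose that $\rho n\le dm/1000$ and $\rho N\le\sqrt B$. Then there is a list of subsets of $[B]$, with VC-dimension at most $d$ and with sizes in $[0.9B/m,1.1B/m]$, that has the following property. If the examples are labeled by membership in a uniformly chosen set $S$ of the list, then with probability at least $3/4$, every pool member in $[B]$ has posterior probability between $1/(2m)$ and $2/m$ of lying in $S$.*

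**Proof:** Let $h=\lfloor d/4\rfloor\ge d/5$. Draw $m^h$ sets, placing each point in each set independently with probability $1/m$.

If a given set of $d+1$ points is shattered, then its subsets $T$ with $|T|>h$ are contained in distinct sets of the list. We have

$$\sum_{T}\max\{0,|T|-h\}\ge2^{d+1}\Big(\frac{d+1}2-h\Big)\ge2^{d-1}(d+1).$$

So the probability that some $d+1$ points are shattered is at most

$$B^{d+1}\prod_{|T|>h}m^{h-|T|}\le B^{d+1}m^{-2^{d-1}(d+1)}=B^{-(d+1)}.$$

By the Chernoff bound, some set has the wrong size with probability at most $2m^he^{-B/(300m)}$. The pool repeats a labeled point of $[B]$ with probability at most $nN\rho^2/B$. Each of these three bounds is below $0.01$.

Let $U$ be the set of labeled points in $[B]$. By Markov's inequality, $|U|\le hm/20$ except with probability $0.1$. Given such a $U$, we likewise have $|U\cap S|\le h/2$ except with probability $0.1$. The number of subsets of $U$ of size at most $h/2$ is at most $(em/10)^{h/2}\le m^{h/2}$.

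Let $V$ index the sets of the list that agree with $S$ on $U$. The posterior is uniform on $V$. For each subset of $U$, the probability that it equals $U\cap S$ while $|V|<m^{h/2}/100$ is at most $m^{-h/2}/100$. So, at a further cost of $0.01$ in probability, $|V|\ge m^{h/2}/100$.

The memberships of the points outside $U$ are independent of $V$. By the Chernoff bound, each such point lies in between $|V|/(2m)$ and $2|V|/m$ of the sets indexed by $V$, except with total probability $2B\exp(-m^{h/2-1}/800)$. Our assumptions give $m^{h/2-1}\ge m^{1+d/16}\ge2^dm$ and $m/800\ge\ln m$, so this is at most $2B^{-3}<0.01$.

The failure probabilities sum to at most $1/4$. By averaging, some fixed list with the right dimension and sizes has the stated property. ■

**Proof of Theorem 11:** *Upper bounds.* For (a), the one-inclusion predictor has expected error at most $d/(n+1)$ (Haussler, Littlestone, and Warmuth, 1994). Return $k$ random pool members among those that it predicts to be positive, or any $k$ if there are too few. Let $FP$ and $FN$ count its two kinds of errors on the pool.

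Except with probability $e^{-\mu N/32}+4\mathbb E[FN]/(\mu N)$, the pool has at least $3\mu N/4$ positives and the predictor misses at most $\mu N/4$ of them. It then has at least $\mu N/2\ge k$ true positives, so the expected fraction of wrong items returned is at most $2FP/(\mu N)$. The total loss is at most $\epsilon/2+4d/(\mu(n+1))$, and $n=O(d/(\mu\epsilon))$ suffices.

For (b), use Theorem 10(a) with $\epsilon/2$. The Chernoff bound gives $\Pr[Z\le d]\le\epsilon/2$ once $n\mu\ge8(d+\ln\frac2\epsilon)$.

For (c), consider a corpus $Y$, a single seed, and a prior on concepts with at least $P$ items. The seed has distribution $\nu_\emptyset$, so $(\emptyset,1)$ fails to be anticipated with probability at most $|Y|/(LP)$. By Lemma 5 with $k'=k+1$, the neighbor rule has expected loss at most

$$\frac{|Y|}{LP}+8\eta L+\frac{8Mk}{P}.$$

With $L=9|Y|/(P\epsilon)$ and $\eta=\epsilon/(72L)$, this is at most $\epsilon/3$ as soon as $P\ge k\,(2|Y|/(P\epsilon))^{C'd^*}$, for an absolute constant $C'$. Now use the reduction of Theorem 10(a) with one seed and $P=\mu N/2$, so that $|Y|/P\le4/\mu$. For large $C$ the condition on $P$ holds, and the pool has fewer than $P$ positives with probability at most $\epsilon/3$. Finally, $n\ge\ln(3/\epsilon)/\mu$ examples contain a positive except with probability $\epsilon/3$.

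*Lower bounds.* Let the target be one of two points, each of mass $\mu$. With probability $(1-2\mu)^n$ neither point is labeled, and the expected precision is then at most $1/2$. So $n^*=\Omega(\ln(1/\epsilon)/\mu)$ in every regime.

For (a), apply Lemma 12 with $\rho=2\mu$ and $m=\lfloor1/(4\epsilon)\rfloor$, and take as concepts the complements of its sets within $[B]$. Their base rates lie in $[\mu,2\mu]$. Since $m^2\ge2/\epsilon$, the bound on $\mu N$ gives $\rho N\le\sqrt B$. If $n\le dm/(2000\mu)$, then with probability at least $3/4$, every pool member has posterior probability at least $1/(2m)$ of being negative. The expected loss is at least $3/(8m)>\epsilon$.

For (b), apply Lemma 12 with $\rho=1$ and $m=\lfloor2/(3\mu)\rfloor$, and take its sets as the concepts. Their base rates again lie in $[\mu,2\mu]$. Since $m\ge\mu^{-3/4}$, the bound on $\mu N$ gives $N\le\sqrt B$. If $n\le dm/1000$, the expected precision is at most $1/4+2/m<1/2$. So $n^*=\Omega(d/\mu)$. ■

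Part (a) shows that the doubly exponential constant in Theorem 7 is unavoidable for general classes. For large $d$ and small $\epsilon$, the reduction of Theorem 10(a) would contradict part (a) unless $P_0\ge(1/\epsilon)^{\Omega(2^d)}$.

## 5 Conclusions: What Top-k Metrics Offer the Practitioner

Top-$k$ precision can be much cheaper than precision and recall. With noiseless labels and a corpus rich in positives, $d+1$ representative positive examples suffice, and labeled negatives are not needed. Imbalance then affects only the cost of finding those few examples. In this setting it is right to size a training set by counting its positives. For fixed $d$, and given the list of concepts on the corpus, an optimal learner can be found by a linear program of polynomial size. Its variables are the probabilities of returning each item for each tuple of seeds.

The saving is paid for in unlabeled data. Our bound on the number of positives that the corpus must hold is polynomial in $1/\epsilon$, with an exponent proportional to the dual VC-dimension. This is reasonable only for very simple classes. For a general high-dimensional class and a pool of realistic size, Theorem 11(a) says that asking only for the top $k$ items gives no worst-case relief, and the bound of Juba and Le stands.

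## 6 Future Work

All of our results assume noiseless labels and positives drawn without bias. We do not know the exact counterpart of $\varphi_d$ when the positives only approximately form a concept.

Our lower bounds also use classes built for the purpose. A particular class may need fewer than $d+1$ seeds, and it would be good to know the exact number for halfspaces.

Finally, Theorem 11 leaves gaps between its regimes. The most interesting lies between (b) and (c), where the number of positive examples needed drops from order $d$ to one. We would like to know, for each $s\le d$, the least power of $1/\mu$ that the pool size must reach for $s$ positives to suffice.

## References

Assouad, P. 1983. Densité et dimension. *Annales de l'Institut Fourier* 33(3):233–282.

Ben-David, S.; Mansouri, F.; Mehrotra, A.; and Zampetakis, M. 2026. Surprises in proper positive-only learning. arXiv:2606.28309.

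Chazelle, B., and Welzl, E. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4:467–489.

Clémençon, S., and Vayatis, N. 2007. Ranking the best instances. *JMLR* 8:2671–2699.

de Caen, D. 1983. Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combinatoria* 16:5–10.

Frankl, P., and Pach, J. 1984. On disjointly representable sets. *Combinatorica* 4:39–45.

Füredi, Z. 1983. On finite set-systems whose every intersection is a kernel of a star. *Discrete Math.* 47:129–132.

Ghahramani, Z., and Heller, K. A. 2005. Bayesian sets. In *Advances in NIPS 18*.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A* 69(2):217–232.

Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comp.* 115(2):248–292.

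Ito, M.; Saito, A.; and Nishizeki, T. 1987. Secret sharing scheme realizing general access structure. In *Proc. IEEE Globecom*, 99–102.

Juba, B., and Le, H. S. 2019. Precision-recall versus accuracy and the role of large data sets. In *Proc. 33rd AAAI*. Manuscript dated November 30, 2017.

Kalavasis, A.; Li, S.; and Zampetakis, M. 2026. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464.

Kar, P.; Narasimhan, H.; and Jain, P. 2015. Surrogate functions for maximizing precision at the top. In *Proc. 32nd ICML*.

Katona, G.; Nemetz, T.; and Simonovits, M. 1964. On a graph problem of Turán (in Hungarian). *Mat. Lapok* 15:228–238.

Kleinberg, J., and Mullainathan, S. 2024. Language generation in the limit. In *Advances in NeurIPS 37*.

Li, J.; Raman, V.; and Tewari, A. 2025. Generation through the lens of learning theory. In *Proc. 38th COLT*.

Li, Y.; Long, P. M.; and Srinivasan, A. 2001. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Trans. Inf. Theory* 47(3):1257–1261.

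Liu, B.; Lee, W. S.; Yu, P. S.; and Li, X. 2002. Partially supervised classification of text documents. In *Proc. 19th ICML*, 387–394.

Lovász, L., and Szegedy, B. 2010. Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer.

Mansouri, F., and Ben-David, S. 2025. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Natarajan, B. K. 1987. On learning Boolean functions. In *Proc. 19th STOC*, 296–304.

Pikhurko, O. 2025. Constructions of Turán systems that are tight up to a multiplicative constant. arXiv:2406.07443.

Raeder, T.; Forman, G.; and Chawla, N. V. 2012. Learning from imbalanced data: Evaluation matters. In *Data Mining: Foundations and Intelligent Paradigms*. Springer. 315–331.

Razborov, A. 2010. On 3-hypergraphs with forbidden 4-vertex configurations. *SIAM J. Discrete Math.* 24:946–963.

Shamir, A. 1979. How to share a secret. *Commun. ACM* 22(11):612–613.

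Tenenbaum, J. B. 1999. Bayesian modeling of human concept learning. In *Advances in NIPS 11*.

Turán, P. 1941. On an extremal problem in graph theory (in Hungarian). *Mat. Fiz. Lapok* 48:436–452.
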